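# How far from integral is the polytope of the two stage stochastic forest problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear relaxation of the two stage stochastic maximum weight forest problem is totally dual integral (TDI) with two scenarios, and can be fractional with three. We ask how much of its value can then be lost, for graphs and for general matroids. With three scenarios, the worst ratio between the integer and linear optima over all matroids is exactly 4/5. For graphs it lies between 4/5 and 5/6. When the first stage edges contain no cycle, the worst ratio is exactly 7/8 with three scenarios, and its infimum over all numbers of scenarios is exactly 2√2 − 2. These last two values hold both for graphs and for matroids. Each lower bound comes with a polynomial algorithm, randomized in the acyclic case. The best previous guarantee we know of for three scenarios is 3/4.

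## 1 Introduction, notation and generalities

### 1.1 Introduction

Let $M$ be a matroid with rank function $r$ on a set $E$, partitioned into a first stage $X$ and a second stage $Y$. The main example is a graph, whose independent sets are its forests. An element $j\in X$ has weight $c_j$. An element $j\in Y$ has weight $c_{jk}$ in scenario $k\in\{1,\dots,K\}$, which occurs with probability $\pi_k$. With $w^k_j=\pi_kc_{jk}$, the problem is

$$
z_{IP}=\begin{cases}\max\ c\cdot x+\sum_{k=1}^K w^k\cdot z^k\\ x(S\cap X)+z^k(S\cap Y)\le r(S),\quad S\subseteq E,\ k=1,\dots,K\\ x\in\{0,1\}^X,\ z^k\in\{0,1\}^Y.\end{cases}\tag{1}
$$

We write $z_{LP}$ for the value of its linear relaxation. Replacing negative weights by zero changes neither value, so all weights are assumed nonnegative.

Letournel, Lisser and Schulz [9] study this system by splitting each first stage cost among the scenarios. They obtain total dual integrality for $K=2$. For $K=3$ they give a graph, with acyclic first stage, in which a fractional solution has value 43.5 and integer solutions have value at most 41. Our question is how severe this failure can be. The table gives the infimum of $z_{IP}/z_{LP}$ in each case that we treat.

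| First stage $X$ | Scenarios | Graphs | All matroids |
|---|---|---|---|
| independent | any number | $2\sqrt2-2$ | $2\sqrt2-2$ |
| independent | three | $7/8$ | $7/8$ |
| arbitrary | three | in $[4/5,\,5/6]$ | $4/5$ |

Earlier approximation results concern the model in which each element can be taken at either stage. It reduces to (1) by adding parallel copies. Escoffier et al. [5] obtain the guarantee $K/(2K-1)$ for spanning trees. Zhou et al. [14] improve it to $K/(2K-2)$ for all matroids, which is 3/4 for three scenarios and tends to 1/2. They also show that, unless P = NP, three scenarios admit no approximation scheme, and no ratio above 4/5 is possible for general matroids when $K$ is part of the input. For a different problem, two stage bipartite matching, Pollner, Saberi and Wikum [11] obtain the constants 7/8 and $2\sqrt2-2$, the latter by scaling the first stage as we do in Theorem 3.2.

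Our main tool for an independent first stage is a new bound on the rank of a random set. It adds a correction term to the Poisson clock argument of Calinescu et al. [3], which Husić et al. [8] refined in another direction, using rank and girth. Updating a fractional solution through exchange maps is an idea from contention resolution [1], and our correction term is a dual feasible function in the sense of bin packing [6]. For an arbitrary first stage we adapt the iterative refinement and counting argument of Linhares et al. [10]. Their rounding for three matroids loses half of the whole objective, and we confine this loss to the first stage.

Section 2 proves the bound on random sets. Section 3 applies it to an independent first stage. Section 4 treats three scenarios with any first stage. Section 5 gives the examples that establish the upper bounds in the table.

### 1.2 Notation and known tools

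For a matroid $N$ on $U$ with rank function $\rho$, we write $P(N)$ for its independence polytope, $B(N)$ for its base polytope and $sp$ for the span. Contracted elements are kept as loops when convenient. For $y\in[0,1]^U$, the random set $R(y)$ contains each $i$ independently with probability $y_i$. We use the following results; see [12] for (F1) and (F2).

* **(F1)** For $y\ge0$, $\max\{v(U):v\in P(N),\,v\le y\}=\min_{F\subseteq U}\big(\rho(U\setminus F)+y(F)\big)$.
* **(F2)** The intersection of two matroid polytopes is integral, and a maximum weight common independent set can be found in polynomial time.
* **(F3)** For two bases $B,B'$, there is a bijection $\beta:B\to B'$ such that $B'-\beta(i)+i$ is a base for every $i\in B$ [2].
* **(F4)** Given $y\in P(N)$, randomized pipage rounding returns in polynomial time an independent set $I$ with $\mathbb E f(I)\ge\mathbb E f(R(y))$ for every submodular $f$, monotone or not [4, 13].

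For algorithmic statements, the scenarios are listed explicitly, the data are rational and $M$ is given by an independence oracle.

## 2 Rank of a random subset of a single matroid

### 2.1 Split of one unit of mass

Contracting an element removes one unit of mass from a fractional base. This can be done evenly on average.

**Lemma 2.1.** *Let $v\in B(N)$. There are vectors $m^i$, one for each $i$ with $v_i>0$, such that*
$$0\le m^i\le v,\qquad m^i(U)=1,\qquad v-m^i\in B(N/i),\qquad \sum_i v_i\,m^i=v.$$

*Proof.* Draw two bases $B,B'$ independently, each with marginals $v$, and take $\beta$ from (F3). Set $m^i_j=\Pr[\beta(i)=j\mid i\in B]$. Then $v-m^i$ is the expected incidence vector of $B'-\beta(i)$ given $i\in B$, and this set is a base of $N/i$. Moreover $\sum_i v_im^i_j=\Pr[j\in B']=v_j$. □

If the coordinates are slightly below 1/2, one unit cannot be made of whole coordinates, so some coordinate is only partly removed. To measure this effect, let
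$$\omega(s)=\min\{1,\ \max\{0,\ 3s-\tfrac13\}\}.$$

**Lemma 2.2.** *If $y_j>0$, $0\le m_j\le y_j$ and $\sum_j m_j=1$, then*
$$3\sum_j m_j\Big(1-\frac{m_j}{y_j}\Big)\ \ge\ \sum_j m_j\Big(\frac{\omega(y_j)}{y_j}-2\Big).$$

*Proof.* We have $\sum_j\omega(m_j)\le2$. This is clear if at most two terms are nonzero, and if $s\ge3$ terms are nonzero the sum is at most $3-s/3$. Since $\omega(y_j)\le\omega(m_j)+3(y_j-m_j)$,
$$\frac{m_j}{y_j}\,\omega(y_j)\le\omega(m_j)+3m_j\Big(1-\frac{m_j}{y_j}\Big).$$
Summing over $j$ gives the result. □

### 2.2 Dynamical construction of the random set

**Theorem 2.3.** *Let $y\in P(N)$, let $0<\tau\le h_i\le\sigma<1$ for all $i$, and let*
$$0\le\varepsilon\le\tfrac13\,\tau\,(1-\sigma+\sigma\ln\sigma).\tag{2}$$
*If $R$ contains each $i$ independently with probability at least $1-h_i^{\,y_i}$, then*
$$\mathbb E\rho(R)\ \ge\ \sum_i y_i(1-h_i)+\varepsilon\Delta,\qquad\text{where }\Delta=\sum_i\big(\omega(y_i)-2y_i\big).$$

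*Proof.* By monotonicity, assume that the probabilities equal $1-h_i^{y_i}$. By continuity, assume that $y$ is rational, and delete its zero coordinates. Taking a direct sum of copies multiplies both sides by the same number, so assume that $y(U)$ is an integer. Truncating $N$ to rank $y(U)$ can only decrease the left side. Hence we may assume $y\in B(N)$.

**The process.** Give each $i$ an independent Poisson clock of rate $y_i$, and let $R_t$ be the set of elements whose clock has rung by time $t$. Put $T_i=\ln(1/h_i)$ and $t_0=\ln(1/\sigma)\le T_i$. We realize $R$ as $\{i:i\in R_{T_i}\}$.

We maintain an independent set $I_t\subseteq R_t$ and a vector $v=v(t)\in B(N/I_t)$ with $v\le y$, starting from $I_0=\emptyset$ and $v(0)=y$. When the clock of $i$ rings, we *accept* $i$ with probability $v_i/y_i$. In that case we add $i$ to $I_t$ and replace $v$ by $v-m^i$, using Lemma 2.1 in $N/I_t$. Fixing the vectors $m^i$ for each state gives a finite Markov chain, in which $i$ is accepted at rate $v_i$. Since $\sum_iv_im^i=v$,
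$$\mathbb E\,v(t)=e^{-t}y.\tag{3}$$

**Gain up to time $t_0$.** Let $g_j(s)=s(1-s/y_j)$, and define
$$V(t)=\mathbb E\sum_j g_j(v_j(t)),\qquad Z(t)=\mathbb E\big[\rho(R_t)-|I_t|\big]\ge0 .$$
Both vanish at $t=0$. The identity $g_j(s-m)-g_j(s)=g_j(m)-2m(1-s/y_j)$ gives
$$V'=\mathbb E\sum_i v_i\sum_j g_j(m^i_j)-2V.$$
By Lemma 2.2 and (3),
$$V'+2V\ \ge\ \tfrac13\,\mathbb E\sum_j v_j\Big(\frac{\omega(y_j)}{y_j}-2\Big)=\tfrac13e^{-t}\Delta.\tag{4}$$

Let $L=sp(R_t)$. The rank of $R_t$ grows at rate $y(U\setminus L)$, and $|I_t|$ grows at rate $v(U)$. Since $v_j+g_j(v_j)\le\min\{y_j,2v_j\}$,
$$y(U\setminus L)\ \ge\ v(U)+\sum_jg_j(v_j)-2v(L).$$
Also $v(L)\le\rho(R_t)-|I_t|$, because $v\in B(N/I_t)$. Therefore
$$Z'+2Z\ge V.\tag{5}$$
Integrating (4) gives $e^{2t}V\ge(e^t-1)\Delta/3$, and then (5) gives $e^{2t}Z\ge(e^t-1-t)\Delta/3$. Using (2) if $\Delta\ge0$, and $Z\ge0$ otherwise, we obtain
$$\tau e^{t_0}Z(t_0)\ge\varepsilon\Delta.\tag{6}$$

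**After time $t_0$.** Every base of $N/I_{t_0}$ contains a base of $N/R_{t_0}$. So there is $\bar v\in B(N/R_{t_0})$ with $\bar v\le v(t_0)$, and the total mass of $v(t_0)-\bar v$ is $\rho(R_{t_0})-|I_{t_0}|$.

Restart the process at time $t_0$ in $N/R_{t_0}$ from $\bar v$. As in (3), the conditional probability that $i$ is accepted during $(t_0,T_i]$ is
$$\int_{t_0}^{T_i}\bar v_i\,e^{t_0-t}\,dt=\bar v_i(1-e^{t_0}h_i).$$
The elements so accepted belong to $R$ and are independent in $N/R_{t_0}$. Since $R_{t_0}\subseteq R$ and $h_i\ge\tau$,
$$\rho(U)-\mathbb E\rho(R)\ \le\ e^{t_0}\sum_ih_i\,\mathbb E\bar v_i\ \le\ \sum_ih_iy_i-\tau e^{t_0}Z(t_0).$$
We conclude by (6) and $\rho(U)=y(U)$. □

### 2.3 Two sharp consequences

For $u\ge1$, put $\Lambda(u)=u\,\omega(1/u)-2$. This function equals $u-2$ on $[1,9/4]$, $1-u/3$ on $[9/4,9]$, and $-2$ afterwards. For $0<p\le1$, put $\phi_p(u)=\big(p(1-1/u)\big)^u$.

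Let $v\in P(N)$. If $h_i\ge\phi_p(1/v_i)$, then $1-h_i^{v_i}\le1-p(1-v_i)$. So, when this holds on the support of $v$ and the parameters satisfy the hypotheses of Theorem 2.3,
$$\mathbb E\rho\big(R(\mathbf 1-p(\mathbf 1-v))\big)\ \ge\sum_{i:\,v_i>0}v_i\big(1-h_i+\varepsilon\Lambda(1/v_i)\big).\tag{7}$$

For $u>1$, let $\lambda(u)=\ln(1-\frac1u)+\frac1{u-1}$. Then
$$(\ln\phi_p)'=\ln p+\lambda,\qquad 0\le\lambda\le\frac1{u(u-1)},\qquad(\ln\phi_p)''=-\frac1{u(u-1)^2}.$$
Thus $\phi_p$ is log-concave, and it is concave wherever $(\ln p)^2\le1/(u(u-1)^2)$.

**Lemma 2.4.** *Let $p=2\sqrt2-2$ and $v\in P(N)$. Then $\mathbb E\rho\big(R(\mathbf 1-p(\mathbf 1-v))\big)\ge p\,v(U)$.*

*Proof.* Set $\ell=1-p=p^2/4=\phi_p(2)=0.17157\ldots$ and $\varepsilon=\phi_p'(2)=0.02035\ldots$. Let $b=\ell+\varepsilon\Lambda$. We check that $\phi_p\le b$, noting that $\phi_p$ is concave on $[1,3]$ because $(\ln p)^2<1/12$.

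* On $[1,9/4]$, $b$ is the tangent to $\phi_p$ at 2.
* On $[9/4,3]$, use the tangent at $5/2$, where $\phi_p=0.17418\ldots$ and $\phi_p'=-0.00564\ldots$. Its value at $9/4$ is below $0.1757<b(9/4)$, and its value at 3 is below $0.1714<b(3)=\ell$.
* For $u\ge3$, we have $\phi_p(u)\le\ell e^{-0.09(u-3)}$, since $(\ln\phi_p)'(3)<-0.09$. This bound is convex and decreasing. It equals $b$ at 3 and is below $0.11<b(9)$ at 9, so it is at most $b$.

The values of $b$ lie between $\tau=0.13$ and $\sigma=0.18$, for which the right side of (2) exceeds $0.022$. Apply (7) with $h_i=b(1/v_i)$. □

**Lemma 2.5.** *If $v\in P(N)$ and $v\le y\le\mathbf 1$, then*
$$16\,\mathbb E\rho(R(y))\ \ge\ 13\,v(U)+y(U)-|U|.$$

*Proof.* Suppose first that $y=v$. Set $\varepsilon=(3-4\ln2)/16=0.01421\ldots$ and $b(u)=(2+u)/16+\varepsilon\Lambda(u)$. On $[1,9/4]$, $b$ is the tangent at 2 to the concave function $\phi_1$. Beyond $9/4$, its slope is at least $1/16-\varepsilon/3>0.0577$, whereas
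$$\phi_1'(9/4)\le b(9/4)\,\lambda(9/4)<0.27\cdot0.213<0.0577.$$
Hence $\phi_1\le b$. Also $\phi_1\le1/e$, and $b$ is increasing.

Take $h_i=\min\{b(1/v_i),1/e\}$, $\tau=b(1)=(\ln2)/4$ and $\sigma=1/e$. The right side of (2) exceeds $0.015$. With $p=1$, (7) gives $16\,\mathbb E\rho(R(v))\ge14v(U)-|U|$, as required.

For general $y$, use induction on $|U|$. Both sides are affine in each $y_i$, so it suffices to consider the corners of the box $v\le y\le\mathbf 1$. At a corner other than $v$, some $y_i$ equals 1. If $i$ is a loop, deleting it changes neither side. Otherwise, every independent set of $N$ becomes independent in $N/i$ after removing at most one element. So $P(N/i)$ contains a vector $v'\le v$ of total mass at least $v(U)-1$. By induction on $U-i$,
$$16\,\mathbb E\rho(R(y))\ge16+13(v(U)-1)+y(U)-|U|,$$
which suffices. □

Both lemmas hold with equality for two parallel elements with $v=y=(\frac12,\frac12)$.

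## 3 Two stage problem with an independent first stage

In Sections 3 and 4, $(x,z^1,\dots,z^K)$ is an optimal solution of the relaxation, computed by the ellipsoid method. We write $W_0=c\cdot x$ and $W_k=w^k\cdot z^k$.

### 3.1 The dual matroid associated with a second stage set

**Lemma 3.1.** *Assume that $X$ is independent. Let $S\subseteq X$, $A\subseteq Y$, and fix a scenario $k$. There are a matroid $N$ on $S$ with rank function $\rho$, a number $a\ge0$, and a vector $v\in P(N)$ with $v\le\mathbf 1-x$ on $S$, such that*
$$r(F\cup A)=|F|+a+\rho(S\setminus F)\quad\text{for all }F\subseteq S,\qquad z^k(A)\le a+v(S).$$

*Proof.* Let $N$ be the dual of $(M/A)|S$, and let $a=r(S\cup A)-|S|$. Then $a\ge0$ because $S$ is independent. The identity is the formula for the dual rank. With $y=\mathbf 1-x$, it gives, for all $F\subseteq S$,
$$\rho(S\setminus F)+y(F)=r(F\cup A)-x(F)-a\ \ge\ z^k(A)-a.$$
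The vector $v$ is then provided by (F1). □

For $t\ge0$ we use the level sets $S_t=\{j\in X:c_j>t\}$ and $A^k_t=\{j\in Y:w^k_j>t\}$.

### 3.2 The case of any number of scenarios

**Theorem 3.2.** *If $X$ is independent, then for every $K$ a randomized polynomial algorithm finds a solution of (1) with expected value at least $(2\sqrt2-2)\,z_{LP}$.*

*Proof.* Let $p=2\sqrt2-2$. Choose $F=R(px)\subseteq X$, which is independent and has expected weight $pW_0$. In scenario $k$, the greedy algorithm on $Y$ in $M/F$ earns
$$\int_0^\infty\big(r(F\cup A^k_t)-|F|\big)\,dt.$$
Apply Lemma 3.1 with $S=X$ and $A=A^k_t$. Each $j$ lies in $X\setminus F$ independently, with probability $1-px_j\ge1-p(1-v_j)$. By Lemma 2.4, the integrand has expectation at least $a+p\,v(X)\ge p\,z^k(A^k_t)$. Integration over $t$ gives $pW_k$. □

### 3.3 The case of three scenarios

Here we round one scenario without loss, and let each of the other two reject first stage elements.

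**Theorem 3.3.** *If $X$ is independent and $K=3$, a randomized polynomial algorithm finds a solution of (1) with expected value at least $\frac78z_{LP}$.*

*Proof.* Number the scenarios so that $W_1\ge W_2,W_3$. For $F\subseteq X$, let $H_k(F)$ be the maximum weight of an independent subset of $F\cup Y$ under the weights $(c,w^k)$. By the greedy algorithm,
$$H_k(F)=\int_0^\infty r\big((F\cap S_t)\cup A^k_t\big)\,dt,$$
so $H_k$ is submodular. For $S\subseteq X$ and $A\subseteq Y$, Lemma 3.1 and Lemma 2.5 with $y=\mathbf 1-x$ give
$$\mathbb E\,r\big((R(x)\cap S)\cup A\big)\ \ge\ x(S)+a+\frac{13v(S)-x(S)}{16}\ \ge\ \frac{15}{16}x(S)+\frac{13}{16}z^k(A).$$
Integrating over the level sets,
$$\mathbb E H_k(R(x))\ge\tfrac{15}{16}W_0+\tfrac{13}{16}W_k.\tag{8}$$

Round $(x,z^1)\in P(M)$ by (F4) to an independent set $F\cup J_1$, with $F\subseteq X$ and $J_1\subseteq Y$. For $k=2,3$, let $F_k\cup J_k$ attain $H_k(F)$, with $F_k\subseteq F$ and $J_k\subseteq Y$. Return $F_2\cap F_3$ in the first stage and $J_k$ in scenario $k$.

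This solution is feasible. Since $c(F_2\cap F_3)\ge c(F_2)+c(F_3)-c(F)$, its value is at least
$$\Psi(F\cup J_1)=w^1(J_1)+H_2(F)+H_3(F)-c(F).$$
The function $\Psi$ is submodular on $E$. By (F4), (8) and $2W_1\ge W_2+W_3$,
$$\mathbb E\Psi\ \ge\ \tfrac78W_0+W_1+\tfrac{13}{16}(W_2+W_3)\ \ge\ \tfrac78z_{LP}.\qquad\square$$

## 4 Three scenarios with an arbitrary first stage

Let $Y_1,Y_2,Y_3$ be disjoint copies of $Y$, and let $E_k=X\cup Y_k$. Given matroids $N_k$ on $E_k$, let $Q$ be the polytope of vectors $u$ on $X\cup Y_1\cup Y_2\cup Y_3$ whose restriction to each $E_k$ lies in $P(N_k)$. A set $S\subseteq E_k$ is *tight* in $N_k$ if $u(S)$ equals its rank.

### 4.1 Fractional vertices

**Lemma 4.1.** *Let $u$ be a fractional vertex of $Q$. Assume that, in each $N_k$, the elements with $u_j=0$ are loops and every tight set is a union of connected components. Then $N_2$ or $N_3$ has a component which is a circuit of size at least two contained in $X$.*

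*Proof.* Let $\Phi=\{j:0<u_j<1\}$ and $\Phi_0=\Phi\cap X$. Every element outside $\Phi$ is a component by itself. Let $\mathcal T_k$ be the family of tight components of $N_k$ contained in $\Phi$.

Each component of a tight set is tight. Since $u$ is a vertex, the incidence vectors of the members of $\mathcal T_1,\mathcal T_2,\mathcal T_3$ therefore span $\mathbb R^\Phi$. For $D\in\mathcal T_k$, both $u(D)$ and $|D|-u(D)$ are positive integers. If the second equals 1, then $D$ is connected of nullity one, hence a circuit.

Suppose the conclusion fails. Then $|D|-u(D)\ge2$ for every member $D\subseteq X$ of $\mathcal T_2$ or $\mathcal T_3$. By disjointness within each family:

* at most $|\Phi\cap Y_k|$ members of $\mathcal T_k$ meet $Y_k$;
* at most $u(\Phi_0)$ members of $\mathcal T_1$ lie in $X$;
* for $k=2,3$, at most $\frac12(|\Phi_0|-u(\Phi_0))$ members of $\mathcal T_k$ lie in $X$.

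These bounds sum to $|\Phi|$. So all are equalities, and the incidence vectors, listed with multiplicity, are linearly independent.

If $\Phi_0\ne\emptyset$, the members of $\mathcal T_1$ inside $X$ partition $\Phi_0$, and so do those of $\mathcal T_2$. This is a linear dependence. If $\Phi_0=\emptyset$, all members are disjoint and have size at least two, so there are at most $|\Phi|/2$ of them. Both cases are contradictory. □

### 4.2 Rounding with a loss on the first stage only

**Theorem 4.2.** *For $K=3$ and any matroid, a deterministic polynomial algorithm finds a solution of (1) with value at least $\frac12W_0+W_1+W_2+W_3$.*

*Proof.* Let $\hat w$ equal $c/2$ on $X$ and $w^k$ on $Y_k$. Initially $N_k$ is the copy $M_k$ of $M$ on $E_k$, and $\Pi_k$ is an empty set of pairs. Compute a vertex $u$ of $Q$ maximizing $\hat w$, and apply the following operations as long as possible.

**(a)** If $u_j=0$ and $j\in E_k$ is not a loop of $N_k$, turn it into a loop.

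**(b)** If $S$ is tight in $N_k$ and is not a union of components, replace $N_k$ by $(N_k|S)\oplus(N_k/S)$.

These operations only remove independent sets and keep $u$ feasible, so $u$ remains an optimal vertex. If $u$ is integral, stop. Otherwise Lemma 4.1 gives a circuit component $D\subseteq X$ of some $N_k$ with $k\in\{2,3\}$, and we apply a third operation.

**(c)** Replace this component by the free matroid on $D$, and add one pair of distinct elements of $D$ to $\Pi_k$.

Then compute a new optimal vertex and repeat.

Three properties hold throughout.

1. The value $\hat w\cdot u$ never decreases, since (c) enlarges $Q$.
2. Each $\Pi_k$ is a matching, since the elements of $D$ remain singleton components of $N_k$ after (c).
3. An independent set of $N_k$ containing no pair of $\Pi_k$ is independent in $M_k$. Indeed, a set that does not contain the new pair does not contain $D$, so it was already independent before (c).

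Each operation increases the total number of components plus loops, so there are at most $6|E|$ operations. Each $N_k$ is always a direct sum of minors of $M$, loops and coloops, so its rank is computable. A set $S$ for (b) is found by minimizing rank minus $u$ over the sets that contain one given element and avoid another of the same component. The algorithm is therefore polynomial.

At the end, $u$ is the incidence vector of a set $I$ with $\hat w(I)\ge\frac12W_0+W_1+W_2+W_3$. The union of the matchings $\Pi_2$ and $\Pi_3$ is bipartite. Colour $X$ with two colours so that every pair receives both. Let $F$ be the heavier colour class of $I\cap X$, and let $J_k=I\cap Y_k$. By property 3, each $F\cup J_k$ is independent in $M_k$. Since $c(F)\ge\frac12c(I\cap X)$, this solution has value at least $\hat w(I)$. □

**Theorem 4.3.** *For $K=3$ and any matroid, a deterministic polynomial algorithm finds a solution of (1) with value at least*
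$$z_{LP}-\min\{\tfrac12W_0,\,W_1,\,W_2,\,W_3\}\ \ge\ \tfrac45z_{LP}.$$

*Proof.* Theorem 4.2 loses at most $W_0/2$. Alternatively, take no second stage element in scenario $k$. The remaining two scenario problem is an intersection of two matroids, once the second stage elements of each scenario are added as coloops to the other. By (F2), we obtain value at least $z_{LP}-W_k$; this is the two scenario solution used in [14].

Return the best of these four solutions. If $\delta$ is the minimum in the statement, then $z_{LP}=W_0+W_1+W_2+W_3\ge5\delta$. □

## 5 Examples reaching the bounds

We specify the vectors $w^k$ directly. They arise from equal probabilities and $c_{jk}=Kw^k_j$.

### 5.1 The case of an acyclic first stage

**Theorem 5.1.** *The constants of Theorems 3.2 and 3.3 are the best possible bounds on $z_{IP}/z_{LP}$, even for graphs whose first stage is a star.*

*Proof.* Let $n$ be even. Let $X$ be a star with $n$ leaves and edges of weight $\gamma$, and let $Y$ be the complete graph on the leaves. Partition $Y$ into $K=n-1$ perfect matchings, and let $w^k$ be the incidence vector of the $k$-th one.

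A perfect matching together with one star edge for each matched pair is a spanning tree. Averaging these trees shows that $x\equiv\frac12$, $z^k=w^k$ is feasible. On the other hand, choosing $j$ star edges forbids the $\binom j2$ edges between their leaves. Hence
$$z_{LP}\ge\frac{\gamma n}2+\binom n2,\qquad z_{IP}\le\max_j\Big(\gamma j+\binom n2-\binom j2\Big).$$

For $n=4$ and $\gamma=1$, we have three scenarios, $z_{LP}\ge8$ and $z_{IP}\le7$. For $\gamma=\theta(n-1)$, division by $\binom n2$ gives
$$\frac{z_{IP}}{z_{LP}}\le\frac{1+\theta^2+1/n}{1+\theta}.$$
With $\theta=\sqrt2-1$, the right side tends to $2\sqrt2-2$. □

### 5.2 The case of an arbitrary first stage

The first example below is built on the truncated Fano plane, the classical extremal example for fractional three dimensional matching [7].

**Theorem 5.2.** *With three scenarios, there is an instance on the Fano matroid with $z_{IP}/z_{LP}=4/5$, and an instance on a graph with $z_{IP}/z_{LP}\le5/6$.*

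*Proof.* In $\mathbb F_2^3$, let $X$ consist of the four vectors with first coordinate 1, and let $Y=\{a_1,a_2,a_3\}$ consist of the other nonzero vectors. Set $c\equiv1$, and let $w^k$ be the indicator of $a_k$.

For each $k$, the set $X$ splits into two pairs with sum $a_k$. Taking $a_k$ and one element of each pair gives a base. So $x\equiv\frac12$, $z^k=w^k$ is feasible, with value 5. An independent set of $j\le3$ elements of $X$ spans $\binom j2$ elements of $Y$. Thus $z_{IP}\le\max_j(j+3-\binom j2)=4$, and Theorem 4.3 gives equality of the ratio.

For the graph, let $X$ be the complete bipartite graph between $\{s,t\}$ and $\{1,2,3\}$, with $c\equiv1$. Let $Y$ be the triangle on $\{1,2,3\}$, and let $w^k$ be the indicator of its $k$-th edge. Averaging the trees $\{12,s1,t2,s3\}$ and $\{12,s2,t1,t3\}$, and using symmetry, shows that $x\equiv\frac12$, $z^k=w^k$ is feasible, with value 6.

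A forest of four first stage edges spans all of $Y$. A forest of three has two components on these five vertices, so it spans at least one edge of $Y$. Smaller forests give value at most $2+3$. Hence $z_{IP}\le5$. □

## 6 Conclusion

A third scenario destroys total dual integrality, but it costs at most one fifth of the linear optimum, and this loss occurs in the Fano matroid. When the first stage is independent, the worst loss is exactly one eighth with three scenarios. Its supremum over all numbers of scenarios is $3-2\sqrt2$, and graphs suffice for both values.

We have not determined the constant for graphs with three scenarios and an arbitrary first stage. Each scenario of the Fano example, restricted to its elements of positive weight, is a cycle of length four with a chord, but the three chords cannot be placed in one graph. It remains open where the graphic constant lies in $[4/5,5/6]$.
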